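\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defn}[theo]{Definition}
\numberwithin{equation}{section}
\newcommand{\Proof}{\noindent{\bf Proof:} }
\newcommand{\Remark}{\noindent{\bf Remark:} }
\newcommand{\QED}{\hfill$\blacksquare$\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cK}{{\cal K}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Stability of Large Flocks in Two or More Dimensions:\\ Symmetry Is Not Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A long string of damped oscillators can follow a leader if each agent pays equal attention to its two neighbors. We show that on the lattice $\Z^d$, $d\geq2$, arbitrarily small differences between the agents can destroy this stability. The agents are linear and use the same weights for relative positions and relative velocities. Each draws its weights (its `rule') independently from a compactly supported distribution with a density on some affine subspace. Suppose the support contains a symmetric rule, and a second rule that either has a drift or is stiffer in one direction and softer in another. Then for all fixed gains the flock has an \emph{exponentially growing mode}, with probability tending to one as it grows. This holds for any finite range of interaction, regardless of the boundary conditions, and even when \emph{every agent is symmetric}. For nearest neighbor rules in a box and distributions with convex support we determine all stable cases. If each agent's weights add up to one, a single case remains: all agents use the same symmetric rule.
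\end{abstract}

\section{Introduction}

In a linear flock each agent sets its acceleration by looking at the relative positions and velocities of a few neighbors. Veerman \cite{V1} asked which interactions remain usable when the number of agents grows and everything else is fixed. He answered the question for a string of identical agents that give weight $1-\rho$ to the neighbor in front and $\rho<1$ to the one behind. With negative gains such a string is always asymptotically stable, but it amplifies the leader's motion exponentially in its length unless $\rho=\frac12$. Longer range interactions and more general communication graphs are named there as the real aims (see also \cite{V2}).

Actual flocks occupy the plane or space, and their members are not identical. One might expect that it is then enough for each agent to be symmetric in its own way. This is false. Place agents on a square grid. Let agent $x$ give weight $\rho_x$ to each of its two horizontal neighbors and weight $\frac12-\rho_x$ to each of its two vertical neighbors, where the $\rho_x$ are independent and uniform in $[\frac14-\epsilon,\frac14+\epsilon]$. For every $\epsilon\in(0,\frac14)$ and every amount of damping, a large flock of this kind has an eigenvalue with positive real part, with probability tending to one. It thus fails in a stronger sense than the asymmetric string, where perturbations eventually die out. Yet if the vertical weights are all held at $\frac14$, the flock is stable for every choice of the $\rho_x$.

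Our conclusions are as follows. Theorem \ref{theo:random} proves the instability in every dimension $d\geq2$ and for every finite range, under a condition on just two rules in the support of the distribution and a continuity assumption on that distribution. Theorems \ref{theo:two} and \ref{theo:main} show that the condition is sharp for nearest neighbor rules. The latter extends the classification of \cite{V1} to higher dimensions and to random agents whose distribution has a density and convex support.

Strings of distinct agents are studied in \cite{BV,LV}. In particular, distinct symmetric agents with proportional position and velocity gains form a stable string \cite{LV}. On undirected graphs the Laplacian has real spectrum, so unequal weights do not cause instability; see \cite{HB} for lattices. The closest instability result is that of Tegling, Bamieh and Sandberg \cite{TBS}. They show that stability is lost if a Laplacian eigenvalue approaches the origin with a large enough imaginary part, and they verify this for translation invariant directed rings and tori. For random drifts, complex eigenvalues near the origin were predicted by Chalker and Wang \cite{CW} using a self-consistent approximation.

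The difficulty is that the Laplacian is not normal. Its spectrum on a torus or on the infinite lattice (as in \cite{Da}) need not describe a finite flock with a boundary. The asymmetric string, for instance, is unstable when closed into a long ring and stable when left open. Even an unstable group of agents might be stabilized by the rest of the flock.

The proof has two parts. We first show that some finite cluster is unstable in a symmetric background. The mechanism is that a periodic pattern couples two long waves so that they grow faster than they are damped. To obtain an eigenvalue from this, we follow complex wave vectors as in Briggs' treatment of absolute instability \cite{Br}. The link between such wave vectors and spectra with open boundaries was proposed, in any dimension, by Wang, Song and Wang \cite{WSW}; we prove the version that we need. The second part shows by Montel's theorem that the surrounding flock can stabilize the cluster only for a small set of parameters. Omitted values are used in a similar way in the theory of simultaneous stabilization \cite{Bl}. Both parts use compactness, and we obtain no estimate of the size at which instability sets in. That size may be very large.

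The model is given in Section \ref{sec:model} and the results in Section \ref{sec:stab}. They are proved in Sections \ref{sec:cluster}--\ref{sec:harm}, with some calculations deferred to the Appendix.

\medskip
\noindent{\bf Notational Conventions:} The gains $f$ and $g$ are fixed negative numbers. Unless stated otherwise $d\geq2$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{The Model}\label{sec:model}

Fix a finite set ${\cal I}=-{\cal I}\subset\Z^d\setminus\{0\}$ containing the unit vectors $\pm e_i$. A \emph{rule} is a function $\rho:{\cal I}\to[0,\infty)$ that is positive on the unit vectors. It is \emph{symmetric} if $\rho(y)=\rho(-y)$ for all $y$. We speak of \emph{nearest neighbor} rules if ${\cal I}=\{\pm e_i\}$. The \emph{drift} and the \emph{stiffness} of a rule are
\[
v_\rho=\sum_y\rho(y)\,y\qquad\mbox{and}\qquad S_\rho(k)=\tfrac12\sum_y\rho(y)(k\cdot y)^2 .
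\]
They are the first terms in the expansion of its symbol:
\[
p_\rho(k)=\sum_y\rho(y)(1-e^{ik\cdot y})=-i\,v_\rho\cdot k+S_\rho(k)+O(|k|^3).
\]

The followers are labeled by a finite set $V\subset\Z^d$, and follower $x$ uses weights $w_x$. Its deviation $z_x$ from its place in the formation satisfies
\begin{equation}\label{eq:model}
\ddot z_x=\sum_{y\in{\cal I}}w_x(y)\left\{f(z_x-z_{x+y})+g(\dot z_x-\dot z_{x+y})\right\}.
\end{equation}
Any site outside $V$ that receives positive weight is a leader, whose orbit is given. For an \emph{arrangement} $w=(w_x)$ put
\[
(P_wu)_x=\sum_yw_x(y)(u_x-u_{x+y}),\qquad G_w(\lambda)=(P_w-\lambda)^{-1}.
\]
On the whole lattice these act on $\ell^2(\Z^d)$, and $P_\rho$ refers to the constant arrangement $\rho$. For a finite flock we set $u=0$ outside $V$, which gives the reduced Laplacian $P$ and its resolvent $G$. The eigenvalues of the system (\ref{eq:model}) are the roots of
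\begin{equation}\label{eq:nu}
\nu^2-\lambda g\nu-\lambda f=0,\qquad\lambda\in\operatorname{spec}P .
\end{equation}

For nearest neighbor rules our standard example is the \emph{box} $V=\{1,\dots,N\}\times\{0,\dots,N\}^{d-1}$, with leaders on the face $x_1=0$. If $x+y$ is neither a follower nor a leader, agent $x$ transfers the weight of that site to $x-y$. For $d=1$ and identical weights that add up to one, this is the model of \cite{V1}.

Let $\mu$ be a probability distribution with compact support in the set of rules. A \emph{growing random flock} is a sequence of flocks whose followers include a cube with side tending to infinity, in which the rules are independent with law $\mu$. The remaining followers may have any nonnegative weights, provided these are uniformly bounded and independent of the rules in the cube. So the shape of the flock, the boundary conditions and the placement of the leaders outside the cube are arbitrary. We call $\mu$ \emph{diffuse} if one of the following holds.
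\begin{itemize}
\item[(D1)] It has a density on an affine subspace of positive dimension.
\item[(D2)] Given the ratios between the weights, the total weight $\sum_y\rho(y)$ has no atoms.
\end{itemize}
For instance, (D2) holds for a mixture of two species if each agent's weights are divided by an independent, continuously distributed mass.

Let $M$ exceed the total weight of every agent. Then $\Pi_w=I-P_w/M$ is nonnegative with row sums at most one, and
\begin{equation}\label{eq:walk}
G_w(\lambda)=\sum_{j\geq0}M^j(M-\lambda)^{-j-1}\,\Pi_w^j\qquad(\re\lambda<0).
\end{equation}
This has two consequences on compact subsets of the left half-plane. First, $|G_w(x,y)|\leq Ce^{-c|x-y|}$ uniformly in $w$. Second, $G_w(x,y)$ converges whenever the sets of followers exhaust $\Z^d$ and the arrangements converge pointwise.

\section{Stability of Flocks}\label{sec:stab}

We use the three criteria of \cite{V1}, adapted to higher dimensions.

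\begin{defn}
A flock is `asymptotically stable' if all roots of (\ref{eq:nu}) have negative real part.
\end{defn}

For an asymptotically stable box of side $N$ define
\[
A_N=\sup_{\omega\in\R}\,\max_{x,y}|G(\lambda(i\omega))(x,y)|,\qquad\mbox{where}\quad\lambda(\nu)=\frac{\nu^2}{f+g\nu}.
\]
This is the largest response of one agent to an oscillating error in the observations of another. An oscillating leader is such an error for its neighbors. (In \cite{V1} only the entry $(1-\rho)G(N,1)$ is considered.) Next let the flock start at rest and give the leaders the orbit $z=t$. Let $Z_N$ be the largest absolute value attained by any $z_x(t)-t$ or its first two derivatives.

\begin{defn}
A sequence of asymptotically stable boxes is `harmonically stable' if $\limsup A_N^{1/N}\leq1$, and `impulse stable' if $\limsup Z_N^{1/N}\leq1$.
\end{defn}

\begin{defn}
A pair of rules $(a,b)$ is `incompatible' if $a$ is symmetric and either $v_b\neq0$, or $v_b=0$ and the quadratic form $S_b-S_a$ takes both signs.
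\end{defn}

The two rules may be arbitrarily close to each other, and both may be symmetric.

\begin{theo}\label{theo:random}
Let $d\geq2$. Suppose $\mu$ is diffuse and its support contains an incompatible pair. For all $f,g<0$ there is $\epsilon_0>0$ such that, with probability tending to one, a growing random flock has an eigenvalue $\nu$ with $\re\nu\geq\epsilon_0$.
\end{theo}

The next result involves no randomness. We write $a\leq b$ if $a(y)\leq b(y)$ for all $y$.

\begin{theo}\label{theo:two}
Let $d\geq2$ and $f,g<0$. Let $a$ and $b$ be nearest neighbor rules, with $a$ symmetric. All arrangements of $a$ and $b$ in all boxes are asymptotically stable if and only if $b$ is symmetric and either $a\leq b$ or $b\leq a$.
\end{theo}

We do not prove that a \emph{typical} arrangement of exactly two incompatible rules is unstable, since that distribution is not diffuse. Our last result is the classification.

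\begin{theo}\label{theo:main}
Let $d\geq2$ and $f,g<0$. Fill the box with independent nearest neighbor rules of law $\mu$. Suppose that $\mu$ is a point mass or is diffuse, and that its support is convex.\\
{\bf i)} If the support is a segment $[a,b]$, possibly a point, with $a\leq b$ both symmetric, then every realization satisfies all three criteria. In fact $A_N$ and $Z_N$ grow at most polynomially.\\
{\bf ii)} Otherwise there is $c>0$ such that, with probability tending to one, the flock is not asymptotically stable or has $A_N\geq e^{cN}$. The first alternative holds if the support contains a symmetric rule.\\
If each agent's weights add up to one, case i) occurs exactly when all agents use the same symmetric rule.
\end{theo}

\section{Unstable Clusters}\label{sec:cluster}

For $C_0,\delta>0$ with $C_0\sqrt\delta<1$ define the simply connected domain
\[
U=\left\{\lambda:\ 0<|\lambda|<\delta,\ \ C_0|\lambda|^{1/2}<\arg\lambda<3\pi/2\right\}.
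\]

\begin{lem}\label{lem:U}
If $C_0$ is large and $\delta$ is small, then for each $\lambda\in U$ the quadratic in (\ref{eq:nu}) has a root with $\re\nu\geq|\lambda|$.
\end{lem}

\Proof One root is $\nu=-i|f|^{1/2}\lambda^{1/2}+O(|\lambda|)$, where $\arg\lambda^{1/2}\in(0,3\pi/4)$. Since $\sin(\theta/2)\geq\theta/7$ on $[0,3\pi/2]$, its real part is at least $(|f|^{1/2}C_0/7-C)|\lambda|$. \QED

Fix such a $U$, and let $U_0$ be the disc $|\lambda+\delta/2|<\delta/4$. Estimates on $U_0$ come from (\ref{eq:walk}). We carry them into $U$ by the \emph{two constants theorem} \cite{Ra}: for each compact $\cK\subset U$ there are a compact $\cK'\subset U$ and $\vartheta\in(0,1)$ such that every holomorphic $F$ on $U$ satisfies
\begin{equation}\label{eq:two}
\sup_{\cK}|F|\leq\Big(\sup_{U_0}|F|\Big)^{\vartheta}\Big(\sup_{\cK'}|F|\Big)^{1-\vartheta}.
\end{equation}

Now fix an incompatible pair $(a,b)$. In an arrangement of these two rules on $\Z^d$, the sites that use $b$ are called \emph{defects}. A \emph{cluster} is an arrangement with finitely many defects. The operator $P_a$ is self-adjoint and nonnegative, and for a cluster $P_w-P_a$ has finite rank. Hence
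\[
D_w(\lambda)=\det\left[(P_w-\lambda)G_a(\lambda)\right]=\det\left[I+(P_w-P_a)G_a(\lambda)\right]
\]
is holomorphic on $U$. The resolvent $G_w$ is meromorphic there, and its poles are the zeros of $D_w$.

\begin{prop}\label{prop:cluster}
There is a cluster $w$ such that $D_w$ has a zero in $U$.
\end{prop}

The proof is by contradiction. \emph{For the rest of this section assume that no $D_w$ vanishes in $U$.} Constants may depend on the compact set $\cK\subset U$ under consideration.

We choose the branch of $\log D_w$ that is given for $\re\lambda<0$ by the usual trace expansion
\begin{equation}\label{eq:trace}
\log D_w=-\sum_{j\geq1}\frac1j\Big(\frac M{M-\lambda}\Big)^j\sum_x\left[\Pi_w^j(x,x)-\Pi_a^j(x,x)\right].
\end{equation}
If $w$ has $n$ defects, then $(P_w-P_a)G_a$ has rank at most $n$ and locally bounded norm. So $\re\log D_w\leq Cn$ on compact sets. At $\lambda=-\delta/2$ we have $|\log D_w|\leq Cn$, because the inner sum in (\ref{eq:trace}) has at most $Cnj^d$ nonzero terms. The Borel--Carath\'eodory inequality, applied along chains of discs, gives
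\begin{equation}\label{eq:logD}
\sup_{\cK}|\log D_w|\leq Cn .
\end{equation}

Put $T_w=(P_a-\lambda)G_w$. For a set $X$ of defects let $w^X$ be the cluster with those defects replaced by $a$. The rows of $(P_{w^X}-\lambda)G_w$ are those of $T_w$ on $X$ and those of the identity elsewhere. So the principal minor of $T_w$ on $X$ is
\[
\Delta_w(X)=D_{w^X}/D_w .
\]
The next lemma says that on average a single change contributes only a bounded amount to (\ref{eq:logD}). Its proof uses Bernstein's classical argument for separately analytic functions.

\begin{lem}\label{lem:average}
Let the defects of $w$ lie in a cube with $\cal V$ sites. Let $X$ be a finite nonempty set, and $J$ a set of vectors $u$ for which $X+u$ consists of defects. Then
\[
\sum_{u\in J}\ \sup_{\cK}|\log\Delta_w(X+u)|\leq C\,|X|\,{\cal V},
\]
where $C$ does not depend on $w$, $X$, $J$ or the cube.
\end{lem}

\Proof Let $t\in[0,1]$. Select each $u\in J$ independently with probability $t/|X|$, and remove the defects in all the selected sets $X+u$. Let $F(\lambda,t)$ be the expectation of $\log D$ for the resulting cluster. It is holomorphic in $\lambda$ and polynomial in $t$, and
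\begin{equation}\label{eq:deriv}
\partial_tF(\lambda,0)=\frac1{|X|}\sum_{u\in J}\log\Delta_w(X+u).
\end{equation}
By (\ref{eq:logD}), $|F|\leq C{\cal V}$ on $\cK'\times[0,1]$.

Now let $\lambda\in U_0$, and let $t$ be complex and within distance $\gamma$ of $[0,1]$. Each selection variable then has a complex law of total variation at most $1+2\gamma/|X|$. Write $\Pi^j(x,x)$ as a sum over closed walks. The weight of each walk is nonnegative and depends on at most $j|X|$ of the variables. Replace the complex laws by the probability laws proportional to their moduli. This shows that the expectation of $\Pi^j(x,x)$ has modulus at most $(1+2\gamma/|X|)^{j|X|}\leq e^{2\gamma j}$. At most $C{\cal V}j^d$ sites contribute to the $j$-th term of (\ref{eq:trace}). So for a fixed small $\gamma$ we again have $|F|\leq C{\cal V}$.

Expand $F(\lambda,\cdot)$ in the Chebyshev polynomials of $[0,1]$. The $j$-th coefficient is holomorphic on $U$. It is at most $C{\cal V}$ on $\cK'$ by the first bound, and at most $C{\cal V}e^{-cj}$ on $U_0$ by the second. By (\ref{eq:two}) it is at most $C{\cal V}e^{-c\vartheta j}$ on $\cK$. The $j$-th polynomial has derivative at most $2j^2$, so (\ref{eq:deriv}) is bounded by $C{\cal V}$ on $\cK$.

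For each $\lambda$, apply this to the subsets of $J$ on which the real or imaginary part of $\log\Delta_w(X+u)$ has a given sign. We get $\sum_u|\log\Delta_w(X+u)|\leq C|X|{\cal V}$ pointwise on any compact set. Integrate over a compact neighborhood of $\cK$ and use the mean value inequality. \QED

Now let $w$ be an arrangement of $a$ and $b$ that is periodic under a lattice $\Lambda$ of rank $d$ and has a defect at $0$. Constants may depend on $w$. For $\re\lambda<0$ set
\[
\varphi(y)=T_w(y,0)\quad(y\in\Lambda),\qquad\Phi(\lambda,k)=\sum_{y\in\Lambda}\varphi(y)e^{-ik\cdot y}.
\]

\begin{lem}\label{lem:cycles}
If $y_1,\dots,y_n\in\Lambda\setminus\{0\}$ have sum zero, then $\prod\varphi(y_j)$ continues holomorphically from $U_0$ to $U$. On $\cK$,
\begin{equation}\label{eq:cycles}
\Big|\prod_{j=1}^n\varphi(y_j)\Big|\leq(Cn)^n\,e^{-c\sum|y_j|},
\end{equation}
with $c$ and $C$ independent of $n$ and the $y_j$.
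\end{lem}

\Proof Fix a finite $X\subset\Lambda$ and a domain $U'\supset U_0$ with compact closure in $U$. Let $w_R$ be the cluster obtained by keeping only the defects in $[-R,R]^d$. There are at least $cR^d$ vectors $u\in\Lambda$ with $|u|\leq R/2$. By Lemma \ref{lem:average} we can choose one of them, $u_R$, so that all the minors $\Delta_{w_R}(X'+u_R)$, $X'\subset X$, are bounded on $U'$ independently of $R$. By Lemma \ref{lem:rump} the same holds for the products of entries of $T_{w_R}$ along cycles in $X+u_R$. On $U_0$ these minors and products converge to those of $T_w$ on $X$. By Vitali's theorem they converge on $U'$. Since $U'$ is arbitrary, they continue to $U$.

Repeat the argument for a single set $X'$, choosing the translates for that set alone. It shows that the continued minor on $X'$ is at most $e^{C|X'|}$ on $U'$, with $C$ independent of $X'$. So at each $\lambda\in U'$ the minors in the first sequence are eventually at most $(2e^C)^{|X'|}$. Lemma \ref{lem:rump} now bounds the continued product along a cycle through $n$ distinct points by $(Cn)^n$. A closed walk splits into such cycles, so the same bound holds for $\prod\varphi(y_j)$. On $U_0$ this product is at most $C^ne^{-c\sum|y_j|}$. Apply (\ref{eq:two}). \QED

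By periodicity $\Phi$ is a rational function of $\lambda,e^{ik_1},\dots,e^{ik_d}$; in the case we need, this is explicit in (\ref{eq:B}) below. Write $\Phi={\cal N}/{\cal D}$ in lowest terms. The zeros of $\cal D$ are exactly the points near which $\Phi$ is not holomorphic. Define
\[
W_\lambda=\{h\in\R^d:\ {\cal D}(\lambda,k)\neq0\mbox{ whenever }\im k=h\}.
\]
The set $W=\{(\lambda,h):\lambda\in U,\ h\in W_\lambda\}$ is open. Let $W^0$ be its component that contains $U_0\times\{0\}$. The next lemma says that the slices of $W^0$ cannot shrink away.

\begin{lem}\label{lem:ball}
There is $c>0$ such that the following holds for all but finitely many $\lambda\in\cK$. If $(\lambda,h_0)\in W^0$, then the component of $h_0$ in $W_\lambda$ is unbounded or contains a ball of radius $c$.
\end{lem}

\Proof The common zeros of $\cal N$ and $\cal D$ form an algebraic set of codimension at least two. So, after excluding finitely many $\lambda$, the zeros of ${\cal D}(\lambda,\cdot)$ at which ${\cal N}\neq0$ are dense among all its zeros.

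For $(\lambda,h)\in W$ expand $\Phi$ in a Fourier series on $\im k=h$. The coefficients of $e^{-ik\cdot y}$ are holomorphic in $\lambda$ and locally independent of $h$. Since $W^0$ is connected, their products are there the continuations in Lemma \ref{lem:cycles}. Let $\varphi(y)$ now denote the coefficients at $(\lambda,h_0)$. They vanish off $\Lambda$ and satisfy (\ref{eq:cycles}).

We claim that for each $R\geq2$ there is $h_R\in\R^d$ with
\begin{equation}\label{eq:gauge}
|\varphi(y)|\,e^{h_R\cdot y}\leq R^{C'}e^{-c|y|}\qquad(0<|y|\leq R).
\end{equation}
Discard the $y$ with $\varphi(y)=0$ and take logarithms. By Farkas' lemma it suffices that
\[
\sum n_y\left(\log|\varphi(y)|+c|y|-C'\log R\right)\leq0
\]
whenever $n_y\geq0$ and $\sum n_yy=0$. An extreme ray of this cone involves at most $d+1$ vectors. By Cramer's rule it contains an integer point with $\sum n_y\leq CR^d$. At that point the inequality follows from (\ref{eq:cycles}) if $C'$ is large. This proves the claim.

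Take $\ell$ larger than twice the length of any exponent in $\cal D$, and put
\[
\Psi_R(h)=\sum_{R-\ell<|y|\leq R}|\varphi(y)|\,e^{h\cdot y}.
\]
As $R\to\infty$ this tends to zero uniformly on a small ball around $h_0$. By (\ref{eq:gauge}) it does so on the ball of radius $c/2$ around $h_R$. Since $\Psi_R$ is convex, it does so on the convex hull of the two balls. Pass to a subsequence along which $h_R$ either converges or tends to infinity in a limiting direction. Then $\Psi_R\to0$ pointwise on an open convex set $O\ni h_0$ that either contains a ball of radius $c/2$ or is unbounded.

Multiply the partial sum $\sum_{|y|\leq R}\varphi(y)e^{-ik\cdot y}$ by $\cal D$. Because ${\cal D}\Phi={\cal N}$, for large $R$ the result differs from $\cal N$ only by terms that involve $\varphi(y)$ with $R-\ell<|y|\leq R$. So at a zero $k$ of ${\cal D}(\lambda,\cdot)$,
\[
|{\cal N}(\lambda,k)|\leq C(k)\,\Psi_R(\im k).
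\]
Every zero with $\im k\in O$ is therefore a zero of $\cal N$. By the density above there are no such zeros, and $O\subset W_\lambda$. \QED

It remains to find a periodic arrangement for which the slices do shrink away. Define
\[
q(k)=-i\,v_b\cdot k,\ \ r=2\quad\mbox{if }v_b\neq0;\qquad q=S_b-S_a,\ \ r=1\quad\mbox{if }v_b=0 .
\]
So $q$ is the leading term of $p_b-p_a$, and has degree $3-r$. Write $S=S_a$. Lemma \ref{lem:geometry} provides an ellipsoid ${\cal E}=\{S=E\}$, a surjective homomorphism $\psi:\Z^d\to\Z^r$, a pair of wave vectors $\kappa_1,\kappa_2\in{\cal E}$, and a finite set ${\cal L}\subset{\cal E}$. The pattern will couple $\kappa_1$ to $\kappa_2$, while a vector in $\cal L$ will be coupled to no other point of $\cal E$.

For integers $n\geq2$ and $m\gg n^2$ put $\ell_j=j\lfloor\sqrt m\rfloor e_1\in\Z^r$, $0\leq j<n$. Place defects at the sites $x$ with $\psi(x)\equiv\ell_j\pmod m$ for some $j$. The period lattice is $\Lambda=\psi^{-1}(m\Z^r)$.

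The operators $T_w$ and $(P_w-\lambda)G_a$ are inverse to each other, and their rows away from the defects are those of the identity. Hence their restrictions to the defects are also inverse to each other. Apply these restrictions to the $n$ functions $e^{ik\cdot x}{\bf1}\{\psi(x)\equiv\ell_l\}$. This gives $\Phi=(B^{-1})_{00}$, where
\begin{equation}\label{eq:B}
B_{jl}(\lambda,k)=m^{-r}\sum_\theta\beta(k+\psi^T\theta)\,e^{i\theta\cdot(\ell_j-\ell_l)},\qquad\beta=\frac{p_b-\lambda}{p_a-\lambda},
\end{equation}
and $\theta$ runs through $\frac{2\pi}m\Z^r\cap(-\pi,\pi]^r$. We study this matrix at the points
\[
\lambda_Y=Em^{-2}+iYm^{-3}.
\]

\noindent{\bf Proof of Proposition \ref{prop:cluster}:} Fix $Y_0>C_0(2E)^{3/2}$. For large $m$ we have $\lambda_Y\in U$ whenever $Y_0\leq Y\leq Em$. We will choose $n$, $Y_1$, $H_1$ and $m$, in that order.

\emph{The poles of $\Phi$.} Let $\tau>0$ be as in Lemma \ref{lem:limit}, and set
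\[
\alpha=n/\tau,\qquad\sigma=\alpha\,|q(\kappa_1)q(\kappa_2)|^{1/2}.
\]
Since $\im q$ is linear, there is $H_0\in\R^d$ with $\alpha\im q(\kappa)=-\nabla S(\kappa)\cdot H_0$ for all real $\kappa$. For $(Y,H)\in\R\times\R^d$ put
\[
\eta(\kappa)=Y-\nabla S(\kappa)\cdot(H-H_0).
\]
Let $\cal R$ be either $\{\kappa_1,\kappa_2\}$ or a single point of $\cal L$. By linear independence there are real vectors $K',K''$ with $\nabla S(\kappa)\cdot K'=-\alpha\re q(\kappa)$ and $\nabla S(\kappa)\cdot K''=1$ for $\kappa\in{\cal R}$. In Lemma \ref{lem:limit} take $K=K'+\zeta K''+iH$ with $\zeta$ complex. Then $s_\kappa+\alpha q(\kappa)=\zeta-i\eta(\kappa)$. Writing $\eta_l=\eta(\kappa_l)$, the limit $F_n$ of that lemma becomes
\[
\zeta-i\eta(\kappa)\qquad\mbox{or}\qquad(\zeta-i\eta_1)(\zeta-i\eta_2)+\sigma^2 .
\]
We follow the simple root $i\eta(\kappa)$ in the first case, and the simple root $i\eta_-$ in the second, where
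\[
\eta_-=\tfrac12(\eta_1+\eta_2)-\sqrt{\tfrac14(\eta_1-\eta_2)^2+\sigma^2}.
\]
At a root of $F_n$ we have $F_{n-1}=\frac1n\prod s_\kappa$. This is not zero. Indeed, in the first case $s_\kappa=-\alpha q(\kappa)\neq0$, and in the second $\im s_{\kappa_l}=\eta_--\eta_l-\alpha\im q(\kappa_l)<0$.

Restrict $(Y,H)$ to the compact set $Q=[Y_0,Y_1]\times\{|H|\leq H_1\}$. Lemma \ref{lem:limit}, Cramer's rule and Rouch\'e's theorem show that for large $m$ the function $\Phi$ has a pole at a value $\zeta_m(Y,H)$. This value is continuous on $Q$ and lies within distance $1$ of the root we follow. They also show that $\Phi$ is holomorphic at other nearby values of $\zeta$, so ${\cal D}(\lambda_Y,\cdot)$ is not identically zero.

\emph{The poles cannot cross the real axis.} Choose $Y_1>Y_0$ large enough for Lemma \ref{lem:invertible}, and so large that $\eta(\kappa)>\sigma+2$ at $(Y_1,0)$ for all $\kappa\in{\cal L}\cup\{\kappa_1,\kappa_2\}$. Then every $\zeta_m(Y_1,0)$ lies in the upper half-plane. The polygon with vertices $-\delta/2$, $-Em^{-2}$, $(1+i)Em^{-2}$, $\lambda_{Y_1}$ lies in $U$. By (\ref{eq:walk}) and Lemma \ref{lem:invertible} we have $0\in W_\lambda$ along it. So $(\lambda_{Y_1},0)\in W^0$.

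Let $\cal C$ be the component of $(Y_1,0)$ in the relatively open set
\[
\{(Y,H)\in Q:\ H/m^2\in W_{\lambda_Y}\}.
\]
If $\zeta_m(Y,H)$ is real, the corresponding pole has $\im k=H/m^2$. This is impossible on $\cal C$, so $\im\zeta_m>0$ throughout $\cal C$. Hence $\eta(\kappa)\geq-1$ for $\kappa\in{\cal L}$, and $\eta_-\geq-1$. The vectors $\nabla S(\kappa)$, $\kappa\in{\cal L}$, have $0$ in the interior of their convex hull, and $\eta_-\leq\frac12(\eta_1+\eta_2)-\sigma$. So on $\cal C$ we get, in turn,
\begin{equation}\label{eq:confine}
|H-H_0|\leq C_1(Y+1)\qquad\mbox{and}\qquad\sigma\leq C_2(Y+1).
\end{equation}
The constants $C_1$ and $C_2$ depend only on $S$, $\cal L$, $\kappa_1$ and $\kappa_2$.

\emph{The contradiction.} Since $\sigma$ is proportional to $n$, we can choose $n$ so that $\sigma>C_2(Y_0+1)$. Choose $H_1>|H_0|+C_1(Y_1+1)$, and fix a large $m$. By (\ref{eq:confine}) the infimum $Y_*$ of $Y$ on $\cal C$ exceeds $Y_0$. It is not attained, because $\cal C$ is relatively open. Also $\cal C$ does not meet $|H|=H_1$. So each slice of $\cal C$, divided by $m^2$, consists of bounded components of $W_{\lambda_Y}$.

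By Lemma \ref{lem:ball} there is a sequence $Y^{(j)}\downarrow Y_*$ whose slices contain balls of a fixed radius. Along a subsequence they all contain one and the same open ball $O$. The functions ${\cal D}(\lambda_{Y^{(j)}},\cdot)$ have no zeros in the tube $m^2\im k\in O$. Their limit is not identically zero, so by Hurwitz's theorem it has no zeros there either. Thus $\{Y_*\}\times O\subset{\cal C}$, and the infimum is attained. This is a contradiction. \QED

\section{Asymptotic Stability}\label{sec:asym}

A large random flock contains a good approximation of the unstable cluster. We must show that the other agents are unlikely to stabilize it.

\medskip
\noindent{\bf Proof of Theorem \ref{theo:random}:} Let $(a,b)$ be an incompatible pair in the support of $\mu$. Among the clusters given by Proposition \ref{prop:cluster} take one, $w$, with the fewest defects. Let $\lambda_*\in U$ be a zero of $D_w$. Fix a domain $U'$ that contains $U_0$ and $\lambda_*$ and has compact closure in $U$.

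We first find an agent whose rule influences $\lambda_*$. The operator $P_u$ is linear in $u$, so it makes sense for any real vector of weights $u$.

In case (D1), translate $w$ so that $0$ is a defect and put $u_0=a-b$. By minimality, the function $1+(P_{u_0}G_w)(0,0)=D_{w^{\{0\}}}/D_w$ has a pole at $\lambda_*$. Call a line in the space of weights \emph{admissible} if it is parallel to $u_0$.

In case (D2), note that the residue of $-G_w$ at $\lambda_*$ is a nonzero projection of finite rank. Its trace is not zero, so some $G_w(x,x)$ has a pole. Translate so that $x=0$, and let $u_0=w_0$ be the rule at that site. Then $(P_{u_0}G_w)(0,0)=1+\lambda G_w(0,0)$ has a pole at $\lambda_*$. Call a line admissible if it passes through the origin.

In both cases the conditional laws of $\mu$ on admissible lines have no atoms. Let $w[\rho]$ be $w$ with the rule at $0$ replaced by $\rho$. Let $O$ be the intersection of the support of $\mu$ with a small closed ball around $w_0$. If the ball is small enough, then
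\begin{equation}\label{eq:pole}
(P_uG_{w[\rho]})(0,0)\ \mbox{ has a pole in }U'
\end{equation}
whenever $\rho\in O$ and $u\neq0$ is parallel to the admissible line through $\rho$. This is because a pole is detected by a contour integral on a small circle around $\lambda_*$, and that integral is continuous in $\rho$ and $u$.

\emph{Claim.} For each $\epsilon>0$ there is an integer $R$ with the following property. Consider a finite flock with total weights below $M$ whose followers include $[-R,R]^d$. Suppose its rules at the sites $x\neq0$ of this cube are within $1/R$ of $w_x$. Call $\rho\in O$ \emph{safe} if $P$ has no eigenvalue in $U'$ when agent $0$ uses $\rho$. Then no admissible line contains three safe rules at mutual distances at least $\epsilon$.

Suppose not. For each $R$ we then have a flock and three such rules $\rho_1$, $\rho_2$, $\rho_3=(1-s)\rho_1+s\rho_2$ with $0<s<1$. Along a subsequence the rules converge, and $s$ tends to a limit in $(0,1)$. Let $\chi_j(\lambda)=\det(P-\lambda)$ when agent $0$ uses $\rho_j$. A determinant is affine in each row, so $\chi_3=(1-s)\chi_1+s\chi_2$. None of the three vanishes in $U'$. Hence the holomorphic functions
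\[
-\frac{s\,\chi_2}{(1-s)\,\chi_1}
\]
omit the values $0$ and $1$ there. By Montel's theorem they form a normal family. On $U_0$, Equation (\ref{eq:walk}) gives
\[
\chi_2/\chi_1\longrightarrow1+(P_{\rho_2-\rho_1}G_{w[\rho_1]})(0,0),
\]
where the rules on the right are the limiting ones. So the right side extends holomorphically to $U'$. This contradicts (\ref{eq:pole}) and proves the Claim.

Now pack the cube of the random flock with disjoint cubes of side $2R+1$. Call one of them good if, after translation, it satisfies the hypothesis of the Claim and its central rule lies in $O$. These events are independent and have a fixed positive probability. So a good cube exists with probability tending to one.

Condition on which cube is the first good one, and on the weights of all agents except its center. The central rule then has law $\mu(\,\cdot\,|O)$. By the Claim the safe rules on each admissible line are covered by two intervals of length $2\epsilon$. Let $\mu_L$ be the conditional law of $\mu(\,\cdot\,|O)$ on the line $L$. Then
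\[
\limsup\ \mathbb P(P\mbox{ has no eigenvalue in }U')\leq2\,\mathbb E\sup_{|I|=2\epsilon}\mu_L(I),
\]
where $I$ runs through intervals of $L$. The $\mu_L$ have no atoms, so the right side tends to zero with $\epsilon$ by dominated convergence. Lemma \ref{lem:U} finishes the proof, with $\epsilon_0=\inf_{U'}|\lambda|$. \QED

\Remark The dynamics of the agents entered only through Lemma \ref{lem:U}. Suppose that all agents share a feedback for which (\ref{eq:nu}) becomes $\nu^2+\lambda R(\nu)=0$, with $R$ holomorphic near $0$ and $R(0)>0$. This allows for delays, actuator lags and many dynamic compensators. There is again a root $-iR(0)^{1/2}\lambda^{1/2}+O(|\lambda|)$, so Theorem \ref{theo:random} remains true.

\medskip
We turn to the stable cases. Here $P$ is in general not a symmetric matrix, but its spectrum is controlled by two self-adjoint ones.

\begin{prop}\label{prop:stable}
Let $a\leq b$ be symmetric nearest neighbor rules. Fill the box with rules $a+t_x(b-a)$, $0\leq t_x\leq1$. Then the spectrum of $P$ lies in an interval $J_N=[cN^{-2},C]$, the flock is asymptotically stable, and
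\[
\|G(\lambda)\|\leq C\left(\operatorname{dist}(\lambda,J_N)^{-1}+\operatorname{dist}(\lambda,J_N)^{-2}\right).
\]
\end{prop}

\Proof Let $L_i$ be minus the second difference in direction $e_i$, with the boundary conditions of the box. Give each site weight $2^{-j}$, where $j$ is the number of its missing neighbors. The $L_i$ commute and are self-adjoint and nonnegative for this inner product. The least eigenvalue of $L_1$ is $2-2\cos(\pi/2N)$. Put
\[
A=\sum a(e_i)L_i,\qquad Q=\sum(b-a)(e_i)L_i,\qquad t=\operatorname{diag}(t_x),
\]
so that $P=A+tQ$. Both $A$ and $\tilde A=A+Q^{1/2}tQ^{1/2}$ are self-adjoint with spectrum in some $J_N$ as stated. If $(P-\lambda)u=u'$, then $(\tilde A-\lambda)Q^{1/2}u=Q^{1/2}u'$, since $Q^{1/2}$ commutes with $A$. For $\lambda\notin J_N$ it follows that
\[
u=(A-\lambda)^{-1}\left[u'-t\,Q^{1/2}(\tilde A-\lambda)^{-1}Q^{1/2}u'\right].
\]
This proves the statements about $P$ and $G$. For $\lambda>0$ both roots of (\ref{eq:nu}) have negative real part. \QED

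\noindent{\bf Proof of Theorem \ref{theo:two}:} Sufficiency is Proposition \ref{prop:stable}. A nearest neighbor rule $\rho$ is symmetric exactly when $v_\rho=0$, and then $S_\rho(k)=\sum\rho(e_i)k_i^2$. So in all remaining cases $(a,b)$ is incompatible.

Place the cluster $w$ of Proposition \ref{prop:cluster} at the center of a box otherwise filled with $a$. Divide $\det(P-\lambda)$ by its value for the box without defects. The quotient is a determinant of fixed size, built from resolvent entries of the latter box. Those entries are locally bounded on $U$ uniformly in $N$, by self-adjointness, and they converge on $U_0$. So the quotient tends to $D_w$ locally uniformly on $U$. By Hurwitz's theorem it has a zero in $U$ for large $N$. Apply Lemma \ref{lem:U}. \QED

\section{Harmonic Stability}\label{sec:harm}

\begin{prop}\label{prop:poly}
For the flocks of Proposition \ref{prop:stable}, $A_N\leq CN^6$ and $Z_N\leq CN^{6+d/2}$.
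\end{prop}

\Proof We have $|\lambda(i\omega)|\leq\omega^2/|f|$ and $|\im\lambda(i\omega)|=|g||\omega|^3/(f^2+g^2\omega^2)$. Use the first for $|\omega|\leq c/N$ and the second otherwise. The distance from $\lambda(i\omega)$ to $J_N$ is then at least $cN^{-3}$, and at least $c|\omega|$ when $|\omega|\geq1$. This bounds $A_N$.

The vector $u=(z_x-t)_x$ solves $\ddot u=fPu+gP\dot u$ with $u(0)=0$ and $\dot u(0)=-{\bf1}$. Its Laplace transform is $(f+g\nu)^{-1}G(\lambda(\nu)){\bf1}$. On the imaginary axis this has norm at most $CN^{6+d/2}/(1+\omega^2)$, so Fourier inversion bounds $u$. The differential equation and Landau's inequality $\sup\|\dot u\|^2\leq4\sup\|u\|\sup\|\ddot u\|$ then bound the derivatives. \QED

\begin{prop}\label{prop:drift}
Consider a compact set of nearest neighbor rules whose drifts satisfy $v_\rho\cdot\xi>0$ for a fixed vector $\xi$. For large $N$, every asymptotically stable box filled with these rules has $A_N\geq e^{cN}$.
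\end{prop}

\Proof The entries of $G(\lambda(\nu))$ are holomorphic for $\re\nu\geq0$ and vanish at infinity. So they are bounded by $A_N$ there. For small $\delta$ the image of this half-plane contains the sector $|\lambda|\leq\delta$, $|\arg(-\lambda)|\leq3\pi/4$.

Let $x$ be a central site and let $|y-x|\geq N/4$. On the arc $|\lambda|=\delta$, $|\arg(-\lambda)|\leq\pi/4$, Equation (\ref{eq:walk}) gives $|G(x,y)|\leq Ce^{-cN}$. Seen from a small negative number $-s$, this arc has harmonic measure at least $cs^{2/3}$ in the sector. Since $\log|G(x,y)|$ is subharmonic,
\[
G(-s)(x,y)\leq C(1+A_N)\,e^{-cs^{2/3}N}.
\]

On the other hand, let $X_t$ be the random walk with generator $-P$ that starts at $x$. Then $G(-s)(x,y)=\mathbb E\int_0^\infty e^{-st}{\bf1}\{X_t=y\}\,dt$. Let $T$ be the first time that $|X_t-x|\geq N/4$. Up to that time $\xi\cdot X_t-ct$ is a submartingale, so $\mathbb ET\leq CN$. The jump rates are bounded, and Jensen's inequality gives
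\[
\sum_{|y-x|\geq N/4}G(-s)(x,y)\geq c\,\mathbb Ee^{-sT}\geq c\,e^{-CsN}.
\]
There are at most $CN^d$ terms. Compare the two bounds for a fixed $s$ so small that $cs^{2/3}>2Cs$. \QED

\noindent{\bf Proof of Theorem \ref{theo:main}:} Part i) follows from Propositions \ref{prop:stable} and \ref{prop:poly}. For part ii), suppose first that the support contains no symmetric rule. Its drifts then form a compact convex set that does not contain $0$, and Proposition \ref{prop:drift} applies.

Suppose next that the support contains a symmetric rule. If it contains an incompatible pair, Theorem \ref{theo:random} applies. If it does not, all its rules are symmetric and no difference of two of them takes both signs. But a convex set of dimension at least two contains two distinct rules of equal total weight, and their difference does take both signs. So the support is a segment as in i). The same observation proves the last statement. \QED

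\section{Appendix: Technical Results}

The first lemma is essentially Rump's bound on cycle products \cite{Ru}, and the proof follows his idea.

\begin{lem}\label{lem:rump}
Let $T$ be a complex $n\times n$ matrix whose principal minors of order $j$ have modulus at most $L^j$, for every $j$. Then $|T_{12}T_{23}\cdots T_{n1}|\leq(9Ln)^n$.
\end{lem}

\Proof Let $\gamma$ be the largest geometric mean of the $|T_{ij}|$ along a cycle, loops included. We may assume $\gamma>0$. Let $d_i$ be the largest product of the numbers $|T_{jl}|/\gamma$ along a path that starts at $i$, with value $1$ for the empty path. Replace $T_{ij}$ by $T_{ij}d_j/d_i$. This preserves principal minors and cycle products. All entries now have modulus at most $\gamma$, with equality along a maximal cycle. Restrict $T$ to that cycle and label its points $1,\dots,l$.

Choose $u_j$ with $|u_j|=3^{-j}$ successively, so that $T_{i,i+1}u_{i+1}$ has the same argument as $\sum_{j\leq i}T_{ij}u_j$. For $i<l$,
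\[
|(Tu)_i|\geq\gamma\Big(3^{-i-1}-\sum_{j>i+1}3^{-j}\Big)=\gamma|u_i|/6 .
\]
In row $l$ the first term dominates, and $|(Tu)_l|\geq\gamma/6$. So the diagonal matrix $\Theta$ with entries $-u_i/(Tu)_i$ has norm at most $6/\gamma$, and $\det(I+\Theta T)=0$. Expanding in principal minors gives $1\leq(1+6L/\gamma)^n-1$. Hence $\gamma\leq6Ln/\log2<9Ln$. \QED

The remaining lemmas use the notation $q$, $r$, $S$, $B$, $\beta$ and $\lambda_Y$ of Section \ref{sec:cluster}.

\begin{lem}\label{lem:geometry}
There are an ellipsoid ${\cal E}=\{S=E\}$, $E>0$, and a surjective homomorphism $\psi:\Z^d\to\Z^r$ such that, with $\Gamma=2\pi\psi^T\Z^r$, the following hold.\\
{\bf i)} There are linearly independent $\kappa_1,\kappa_2$ with $(\kappa_1+\Gamma)\cap{\cal E}=\{\kappa_1,\kappa_2\}$, $q(\kappa_1)q(\kappa_2)<0$, and $\im q(\kappa_l)\geq0$.\\
{\bf ii)} There is a finite set $\cal L$ of points $\kappa$ with $(\kappa+\Gamma)\cap{\cal E}=\{\kappa\}$ and $q(\kappa)\neq0$, such that $0$ is interior to the convex hull of the vectors $\nabla S(\kappa)$.
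\end{lem}

\Proof Choose distinct $\kappa_1,\kappa_2$ with $S(\kappa_1)=S(\kappa_2)$, such that $v_b\cdot\kappa_l<0$ for both if $r=2$, and $q(\kappa_1)<0<q(\kappa_2)$ if $r=1$. This is possible since $d\geq2$. These sign conditions are open, and they exclude $\kappa_2=-\kappa_1$.

The point $\kappa_2$ is the image of $\kappa_1$ under the $S$-orthogonal reflection in the direction $\kappa_1-\kappa_2$. Perturb that direction to a rational one and rescale both points. We may then assume $\kappa_1-\kappa_2=2\pi\xi$ with $\xi\in\Z^d$ primitive. Extend $\xi$ to a basis of $\Z^d$, and take its first $r$ vectors as the rows of $\psi$.

The equations $S(\kappa-\gamma)=S(\kappa)$, $\gamma\in\Gamma\setminus\{0\}$, define a locally finite family of distinct hyperplanes. Move $\kappa_1$ slightly within the hyperplane of $\gamma=2\pi\xi$, so that it lies on no other. Setting $\kappa_2=\kappa_1-2\pi\xi$ and $E=S(\kappa_1)$ gives i). The hyperplanes and the zero set of $q$ are nowhere dense in $\cal E$, which gives ii). \QED

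Below, $|k|$ is the distance from $k$ to $2\pi\Z^d$. For real $k$, both $p_a$ and $\re p_b$ are comparable to $|k|^2$, and $|p_b-p_a|\leq C|k|^{3-r}$. Since $\psi$ is surjective, $|\psi^T\theta|\geq c|\theta|$. We also use
\begin{equation}\label{eq:small}
m^{-r}\sum_{|\theta|\leq\epsilon}(|\theta|+1/m)^{1-r}\leq C\epsilon\qquad(m\geq1/\epsilon).
\end{equation}

\begin{lem}\label{lem:invertible}
Given $n$, let $Y_1$ and then $m$ be sufficiently large. Then $B(\lambda,k)$ is invertible whenever $k$ is real, $|\lambda|\leq2Em^{-2}$, and $\operatorname{dist}(\lambda,[0,\infty))\geq Y_1m^{-3}$.
\end{lem}

\Proof Put $k_\theta=k+\psi^T\theta$. Replacing $k$ by some $k_\theta$ conjugates $B$ by a diagonal unitary matrix. So we may assume $|k|\leq|k_\theta|$ for all $\theta$, and then $|k_\theta|\geq c|\theta|$.

There are boundedly many $\theta$ with $p_a(k_\theta)\leq4Em^{-2}$. For each of them $m^{-r}|\beta(k_\theta)-1|\leq C/Y_1$. For the others $|\beta(k_\theta)|\leq C(|\theta|+1/m)^{1-r}$. Finally let $2c_0=\inf\re p_b/p_a>0$. For fixed $\epsilon$ and large $m$ we have $\re\beta(k_\theta)\geq c_0$ when $|\theta|>\epsilon$.

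For $u\in\mathbb C^n$ put $\hat u(\theta)=\sum_lu_le^{-i\theta\cdot\ell_l}$. Then $|\hat u|^2\leq n|u|^2$ and $m^{-r}\sum|\hat u|^2=|u|^2$. With (\ref{eq:small}) we obtain
\[
\re u^*Bu=m^{-r}\sum_\theta\re\beta(k_\theta)\,|\hat u(\theta)|^2\geq\left(c_0-Cn(\epsilon+1/Y_1)\right)|u|^2 .
\]
Take $\epsilon$ small and $Y_1$ large. \QED

\begin{lem}\label{lem:limit}
The number $\tau=(2\pi)^{-r}\int_{[-\pi,\pi]^r}(p_b/p_a)(\psi^T\theta)\,d\theta$ is positive. Let ${\cal R}=(\kappa_0+\Gamma)\cap{\cal E}$, where $\kappa_0\in{\cal L}\cup\{\kappa_1\}$. For complex $Y$ and $K$, and $\kappa\in{\cal R}$, put
\[
s_{\kappa,m}=m^3\left(p_a(\kappa/m+K/m^2)-\lambda_Y\right),\qquad s_\kappa=\nabla S(\kappa)\cdot K-iY .
\]
Evaluate $B$ at $\lambda=\lambda_Y$, $k=\kappa_0/m+K/m^2$. On any bounded set of $(Y,K)$ the function $\left(\prod_{\cal R}s_{\kappa,m}\right)\det B$ is holomorphic for large $m$, and it converges uniformly to $\tau^nF_n$, where
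\[
F_n=\Big(\prod_{\kappa\in{\cal R}}s_\kappa\Big)\Big(1+\frac n\tau\sum_{\kappa\in{\cal R}}\frac{q(\kappa)}{s_\kappa}\Big).
\]
If row and column $0$ of $B$ are deleted, the same holds with limit $\tau^{n-1}F_{n-1}$.
\end{lem}

\Proof The integrand is $O(|\theta|^{1-r})$, has positive real part, and is conjugated by $\theta\mapsto-\theta$. So $\tau>0$. Since $p_a=S+O(|k|^4)$, we have $s_{\kappa,m}\to s_\kappa$.

Call a term of (\ref{eq:B}) resonant if $\kappa_0+m\psi^T\theta\in{\cal R}$, and let $B'$ be the sum of the other terms. For those terms $|p_a-\lambda_Y|\geq c(|\theta|+1/m)^2$. This follows from the definition of $\cal R$ when $m\theta$ is bounded, and from $|\psi^T\theta|\geq c|\theta|$ otherwise. So $|\beta|\leq C(|\theta|+1/m)^{1-r}$, and by (\ref{eq:small}) the terms with $|\theta|\leq\epsilon$ contribute $O(\epsilon)$ to $B'$.

Remove these terms by a continuous cutoff. In what remains $\beta$ converges uniformly to $(p_b/p_a)(\psi^T\theta)$. The diagonal entries are then Riemann sums of a continuous periodic function, up to $o(1)$. The off-diagonal entries tend to zero: the distance from $\ell_j-\ell_l$ to $m\Z^r$ tends to infinity, and the function can be approximated by trigonometric polynomials. Letting $\epsilon\to0$ gives $B'\to\tau I$.

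The resonant term belonging to $\kappa$ is $(q_{\kappa,m}/s_{\kappa,m})\,u_\kappa u_\kappa^*$. Here
\[
q_{\kappa,m}=m^{3-r}\left(p_b(\kappa/m+K/m^2)-\lambda_Y\right)\longrightarrow q(\kappa),
\]
and $u_\kappa=(e^{i\theta\cdot\ell_j})_j$. Since $\theta=O(1/m)$ and $\ell_j=O(\sqrt m)$, we have $u_\kappa\to(1,\dots,1)^T$. The determinant formula for a perturbation of finite rank gives
\[
\Big(\prod_{\cal R}s_{\kappa,m}\Big)\det B=\det B'\cdot\det\left[s_{\kappa,m}\delta_{\kappa\kappa'}+q_{\kappa,m}\,u_\kappa^*B'^{-1}u_{\kappa'}\right]_{\kappa,\kappa'\in{\cal R}} .
\]
The right side is holomorphic and tends to $\tau^n\det[s_\kappa\delta_{\kappa\kappa'}+nq(\kappa)/\tau]=\tau^nF_n$. Deleting row and column $0$ leaves a matrix of the same form with $n-1$ positions $\ell_j$. \QED

\end{document}
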